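# Safe Data Collection over Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logging policy is safe if it earns at least a given fraction of the reward of a production policy. We design such policies when rewards are linear, there are $N$ actions in $\mathbb R^d$, and the actions can be accessed only through a linear optimization oracle. Safety restricts only the mean feature vector of a policy. We prove that every interior mean is attained by a simple policy whose importance weights have size $O(\sqrt{\log N\log d})$ in the natural local norm. The standard weights have size $\sqrt d$.

This gives a polynomial-time online algorithm that is safe in every round and has expected regret $O(\sqrt{dT\log N\cdot\log d\,\log T})$ against adversarial rewards. Even without safety, this is to our knowledge the first polynomial-time algorithm that comes within logarithmic factors of the minimax rate $\sqrt{dT\log N}$ on all action sets. The previous bound was $\tilde O(d\sqrt T)$. We also show that a randomized Frank–Wolfe method attains the Kiefer–Wolfowitz estimation rate with the same oracle. We use it for safe offline learning and for safe online learning with $O(\log T)$ updates.

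## 1. Introduction

Many actions of an online platform are composite, such as a ranked page, an assignment of ads to slots, or a route. The platform usually observes a single reward for the whole action. To learn from this signal it has to experiment, and the experiment must not cost much more than the policy already in production.

Zhu and Kveton (2021) formalized this as *safe data collection*. They solved the tabular problem by water-filling, proposed a Frank–Wolfe method for linear rewards, and applied their designs to offline and online learning. Large action sets motivate their linear model, but their methods keep one variable per action. Three difficulties arise when the actions cannot be listed.

- **Challenge 1. Computation:** An action made of $m$ out of $d$ components may take about $d^m$ values. The best action for a given linear score can often be found quickly. Classical optimal design, however, repeatedly maximizes a convex quadratic function over the actions, which is intractable in general.
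- **Challenge 2. Statistical Efficiency:** With unlimited computation, learning among $N$ actions has complexity $d\log N$. The known general polynomial-time methods work on the convex hull of the actions and pay at least $d^2$. When $m\ll d$, they need about $d/m$ times as much data.
- **Challenge 3. Safety:** The logging policy cannot be chosen freely. Its mean feature vector must stay in a convex set determined by the production policy.

We therefore ask whether a policy with an arbitrary prescribed mean can be made as informative as the count $N$ suggests, using only a linear optimization oracle.

### 1.1 Main Contributions

- **A Design for Every Mean:** We draw a point from the maximum-entropy density on the convex hull with the required mean, and round it to an action without bias. Theorem 1 shows that any such rounding creates enough extra variation to reduce the importance weights from $\sqrt d$ to $O(\sqrt{\log N\log d})$. Rounding changes no expected reward, so this gain costs nothing in safety.
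- **Near-Minimax Regret in Polynomial Time:** Theorem 6 gives expected regret $O(\sqrt{dT\log N\cdot\log d\log T})$ against adversarial rewards. It holds for every action set and every safe set. For actions with $m$ components, it replaces $\tilde O(d\sqrt T)$ by $\tilde O(\sqrt{mdT})$.
- **Offline Learning and Low Adaptivity:** Theorem 4 replaces the quadratic step of Frank–Wolfe by a random linear one. The resulting design estimates all $N$ rewards at the rate $\sqrt{d\log N/n}$. From it we obtain a safe offline guarantee (Theorem 5) and an extension of safe phased elimination to exponentially many actions (Theorem 7).

### 1.2 Additional Related Works

**Linear Bandits with Many Actions:** Exponential weights over the actions has regret $O(\sqrt{dT\log N})$ (Bubeck et al. 2012). It is efficient when Gibbs distributions on the actions can be sampled, as for paths in an acyclic graph (Cesa-Bianchi and Lugosi 2012, Hazan and Karnin 2016). General efficient algorithms began with Abernethy et al. (2008), and Ito et al. (2019) studied the oracle model. The best general bound is $\tilde O(d\sqrt T)$ (Hazan and Karnin 2016, van der Hoeven et al. 2018, Ito et al. 2020).

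Our online algorithm uses the same continuous exponential weights as these last works, or equivalently the entropic barrier of Bubeck and Eldan (2015). The new ingredient is the estimator, which exploits the rounding step. Maiti et al. (2025) and Bacchiocchi et al. (2026) obtain efficient $\tilde O(\sqrt{dT\log N})$ bounds for paths and for fixed-size subsets. Their bounds hold with high probability, whereas ours holds in expectation and covers all action sets.

**Design and Safety:** The $G$-optimal design of Kiefer and Wolfowitz (1960) has uniform error $O(\sqrt{d\log N/n})$. Its usual oracle-based substitute, the barycentric spanner (Awerbuch and Kleinberg 2008), loses a factor $\sqrt d$. Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) used Gaussian width as a design criterion, with oracle-based algorithms for feedback on individual components. Cesari and Colomboni (2026) bound the covariance of fixed-size subsets with prescribed marginals.

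Wan et al. (2022) and Douglas et al. (2026) design logging policies for off-policy evaluation. The cumulative safety constraint and its budget argument are due to Wu et al. (2016). Linear versions appear in Kazerouni et al. (2017) and Yang et al. (2022).

**Convex Geometry:** Counting vertices by a Gaussian union bound goes back to Figiel et al. (1977). A similar count underlies the Bayesian regret bound of Russo and Van Roy (2016). Our Lemma 2 adapts a variance argument of Klartag (2023) and uses his bound on the Poincaré constant. Bizeul and Klartag (2025) prove related comparisons between log-concave and Gaussian vectors.

## 2. Problem Formulation

**Notations:** We write $|v|$ for the Euclidean norm and $\|v\|_M=\sqrt{v^\top Mv}$. The letter $C$ denotes universal constants that may change from line to line.

**Setup:** The action set $\mathcal A\subset\mathbb R^d$ has $N$ elements and convex hull $P$. By passing to the affine hull, we assume that $P$ has nonempty interior, so $N\ge d+1\ge2$. An *oracle* returns a maximizer over $\mathcal A$ of any linear function. Running times count oracle calls and arithmetic operations, and may depend polynomially on the bit length of the actions.

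Action $a$ yields a random reward in $[0,1]$ with mean $\bar r(a)=\theta_0+\langle\theta,a\rangle$. A policy $\pi$ is a distribution on $\mathcal A$. If its mean is $x$, its value is $V(\pi)=\bar r(x)$. We judge a logging policy by two criteria.

- **Safety:** We are given a production policy $\pi_0$ with mean $x_0$, a level $\alpha\in[0,1]$, and side information $\Theta$. Here $\Theta$ is any set of affine functions from $P$ to $[0,1]$ that contains $\bar r$. A policy is *safe* if its mean lies in
$$\mathcal S=\{x\in P:\ f(x)\ge\alpha f(x_0)\text{ for all }f\in\Theta\}.$$
This set is closed and convex, and it contains $\alpha x_0+(1-\alpha)P$. We assume a separation oracle for it. Without side information, $\mathcal S=\alpha x_0+(1-\alpha)P$. An ellipsoid $\Theta$ adds one second-order cone constraint to $P$.

- **Information Gain:** For $x\in\operatorname{int}P$, there is a unique density on $P$ of the form $\mu_x(z)\propto e^{\langle w,z\rangle}$ with mean $x$. It has the largest entropy among densities on $P$ with that mean. Its covariance $\Sigma_x$ describes the shape of $P$ near $x$ (Bubeck and Eldan 2015). We call a policy with mean $x$ *$B$-informative* if there are weights $u:\mathcal A\to\mathbb R^d$ with
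$$\mathbb E\,u(a)=0,\qquad \mathbb E\big[u(a)(a-x)^\top\big]=I,\qquad \max_{a}\|u(a)\|_{\Sigma_x}\le B.\tag{1}$$
Under (1), one observation $(a,r)$ gives an unbiased estimate $r\,u(a)$ of $\theta$, whose $\Sigma_x$-norm is at most $B$.

**Objective:** For every $x\in\mathcal S\cap\operatorname{int}P$, we want a policy with mean $x$ and small $B$.

### 2.1 Ignoring the Rounding Step is Sub-Optimal

The usual approach draws $z\sim\mu_x$, plays a random action with mean $z$, and uses the weight $\Sigma_x^{-1}(z-x)$. This weight has mean squared $\Sigma_x$-norm $d$, whatever the action set.

**Example 1.** Let an action choose one of $k$ options in each of $m$ slots, so $N=k^m$ and $d=m(k-1)$. At the center $x$ we have $\Sigma_x=I/(k(k+1))$. The uniform policy satisfies (1) with $u(a)=k(a-x)$ and
$$B^2=m(k-1)/(k+1)=d/(k+1).$$
No policy does better, because (1) implies $d=\mathbb E\langle u(a),a-x\rangle\le B\sqrt{m(k^2-1)}$.

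The example uses a product structure. We show next that the gain depends only on the number of actions.

## 3. Safe Design with a Prescribed Mean

**Sample-and-Round Design:** Draw $z\sim\mu_x$. Then draw $a\in\mathcal A$ by any rule with $\mathbb E[a\mid z]=z$. Let $\pi_x$ be the law of $a$.

The policy $\pi_x$ has mean $x$, so it is safe whenever $x\in\mathcal S$. One possible rule writes $z$ as a convex combination of $d+1$ actions, which the oracle allows in polynomial time (Grötschel et al. 1988).

**Theorem 1.** *For every action set, every $x\in\operatorname{int}P$ and every unbiased rounding rule, the policy $\pi_x$ is $B$-informative with*
$$B=C\sqrt{\ln N\,\ln(2d)}.$$

From now on $B$ denotes this quantity, with $C$ large enough that $B\ge1$.

**Remark 1 (Sharpness).** In Example 1, every policy has $B^2\ge \ln N/(3\ln k)$. So Theorem 1 is tight up to a factor $O(\log d)$. Among weights satisfying the two equalities in (1), the pseudo-inverse weights $\operatorname{Cov}(\pi_x)^{-1}(a-x)$ have the smallest second moment. Hence Theorem 1 also gives $\operatorname{tr}(\Sigma_x\operatorname{Cov}(\pi_x)^{-1})\le B^2$.

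### 3.1 Proof of Theorem 1

The statement is affine invariant, so assume $x=0$ and $\Sigma_x=I$. We use three published facts about log-concave distributions.

- **(F1)** There is $\sigma\ge1$ with $\sigma^2\le C\ln(2d)$ such that every log-concave $z$ in $\mathbb R^d$ with identity covariance satisfies $\operatorname{Var}f(z)\le\sigma^2\,\mathbb E|\nabla f(z)|^2$ for all smooth $f$ (Klartag 2023).
- **(F2)** A density proportional to a log-concave function times $e^{-|z-y|^2/(2\sigma^2)}$ has covariance at most $\sigma^2I$ (Brascamp and Lieb 1976).
- **(F3)** For log-concave $z$ and any matrix $Q$, $(\mathbb E|Qz|^2)^{1/2}\le C\,\mathbb E|Qz|$ (Borell 1974).

The vector $z$ may have exponential tails, which are too heavy for a union bound over $N$ actions. We first replace it by a sub-Gaussian vector that is correlated with it in every direction.

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I)$ be independent of $(z,a)$. Put $y=z+\sigma\xi$ and $s=\mathbb E[\xi\mid y]$. Then:*

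1. *$\mathbb E\,e^{\langle v,s\rangle}\le e^{|v|^2/2}$ for all $v$, and $\mathbb E|s|^4\le3d^2$.*
2. *The matrix $H=\mathbb E[sz^\top]$ is symmetric, and $H\succeq I/(3\sigma)$.*

*Proof.* Part 1 is Jensen's inequality.

For part 2, let $\Gamma(y)=\operatorname{Cov}(z\mid y)$. Conditioning $y=z+\sigma\xi$ on $y$ gives $z-\mathbb E[z\mid y]=\sigma(s-\xi)$. Since $\mathbb E[\xi z^\top]=0$,
$$H=\mathbb E[(s-\xi)z^\top]=\sigma^{-1}\,\mathbb E\,\Gamma(y).$$

Fix a unit vector $v$ and let $f(y)=\mathbb E[\langle v,z\rangle\mid y]$. The density of $z$ given $y$ is proportional to $\mu_x(z)e^{-|z-y|^2/(2\sigma^2)}$. Differentiating in $y$ gives $\nabla f(y)=\Gamma(y)v/\sigma^2$. By (F2), $\Gamma(y)\preceq\sigma^2I$, and so
$$|\nabla f(y)|^2\le v^\top\Gamma(y)v/\sigma^2 .$$

Apply the Gaussian Poincaré inequality in $\xi$, and apply (F1) to $z\mapsto\mathbb E_\xi f(z+\sigma\xi)$. Together they give
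$$\operatorname{Var}f(y)\le2\sigma^2\,\mathbb E|\nabla f(y)|^2\le2\,v^\top\mathbb E\Gamma(y)\,v.$$
By the law of total variance,
$$1=\operatorname{Var}f(y)+v^\top\mathbb E\Gamma(y)\,v\le3\,v^\top\mathbb E\Gamma(y)\,v.\qquad∎$$

The next lemma is the only place where the number of actions enters.

**Lemma 3.** *Every $d\times d$ matrix $Q$ satisfies $\operatorname{tr}(Q^\top H)\le C\sqrt{\ln N}\;\mathbb E|Qa|$.*

*Proof.* Let $\tau=\sqrt{6\ln N}$ and define the event
$$\mathcal E=\{\langle s,Qb\rangle\le\tau|Qb|\text{ for all }b\in\mathcal A\}.$$
By Lemma 2 and a union bound, $\Pr(\mathcal E^c)\le Ne^{-\tau^2/2}=N^{-2}$. We split $\operatorname{tr}(Q^\top H)=\mathbb E\langle s,Qz\rangle$ according to $\mathcal E$.

Both $s$ and $\mathcal E$ are determined by $(z,\xi)$, and $\mathbb E[a\mid z,\xi]=z$. Therefore
$$\mathbb E[\langle s,Qz\rangle\mathbf 1_{\mathcal E}]=\mathbb E[\langle s,Qa\rangle\mathbf 1_{\mathcal E}]\le\tau\,\mathbb E|Qa|.$$

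On the complement, Hölder's inequality and (F3) give
$$\mathbb E[\langle s,Qz\rangle\mathbf 1_{\mathcal E^c}]\le(\mathbb E|Qz|^2)^{1/2}(3d^2)^{1/4}N^{-1/2}\le C\,\mathbb E|Qz|\le C\,\mathbb E|Qa|.$$
The second step uses $d\le N$, and the third is Jensen's inequality. Adding the two bounds proves the lemma. ∎

To finish, let $\beta=C\sqrt{\ln N}$ be the factor in Lemma 3, and consider the set of matrices
$$\mathcal M=\{\mathbb E[v(a)a^\top]:\ v:\mathcal A\to\mathbb R^d,\ \max_a|v(a)|\le\beta\}.$$
It is compact and convex, and its support function is $Q\mapsto\beta\,\mathbb E|Qa|$. By Lemma 3, no hyperplane separates $H$ from $\mathcal M$. Hence $H=\mathbb E[v(a)a^\top]$ for some $v$ bounded by $\beta$.

Put $u=H^{-1}(v-\mathbb Ev)$. Since $\mathbb Ea=0$, both equalities in (1) hold. By Lemma 2, $|u(a)|\le6\sigma\beta$ for all $a$. ∎

## 4. Frank–Wolfe with Random Linear Probes

Theorem 1 controls the error in a norm centered at $x$. For offline optimization we also need one design that is accurate on all of $P$.

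Let $D=d+1$ and $\hat a=(1,a)$, and let $G=G(\pi)=\sum_a\pi(a)\hat a\hat a^\top$. The classical method (Fedorov 1972) moves mass to the maximizer of $\hat a^\top G^{-1}\hat a$. We use the maximizer of a random linear function instead.

**Algorithm RandFW$(\delta)$.** Let $U=\lceil6D\ln(4D)\rceil$.

1. Find $D$ actions whose lifts express every $\hat a$ with coefficients in $[-2,2]$. This takes $O(D^2\log D)$ oracle calls (Awerbuch and Kleinberg 2008). Let $\pi$ be uniform on them.
2. Draw $g\sim\mathcal N(0,I_D)$. With two oracle calls, find $b\in\arg\max_a|\langle G^{-1/2}\hat a,g\rangle|$.
3. If $\hat b^\top G^{-1}\hat b>2D$, scale $\pi$ by $1-\frac1{2D}$ and give the freed mass to $b$.
4. Repeat Steps 2 and 3 until $\lceil4\ln((U+1)/\delta)\rceil$ consecutive probes cause no update. Return $\pi^\circ=\pi$.

**Theorem 4.** *RandFW makes at most $U$ updates. With probability at least $1-\delta$, its output has the following property for all $n\ge1$ and $\delta'\in(0,1)$. If each action $a$ is played $\lceil n\pi^\circ(a)\rceil$ times, then with probability at least $1-\delta'$ the least-squares estimate satisfies*
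$$\max_{x\in P}|\hat r(x)-\bar r(x)|\le C\sqrt{\frac{d\ln N\,\ln(2/\delta')}{n}}.$$

*Proof Sketch.* Each update multiplies $\det G$ by a constant. At termination, the maximizer of a random probe usually has $\hat b^\top G^{-1}\hat b\le2D$. Least-squares noise is dominated by such a probe, so actions that the probes rarely find contribute little to the error. The complete proof is in Appendix A.

**Remark 2 (Comparison with $G$-Optimality).** We do not claim that $\pi^\circ$ is nearly $G$-optimal. It attains the error rate for which the $G$-criterion is normally used, without certifying that criterion.

## 5. Application I: Off-Policy Evaluation and Optimization

We consider two static logging schemes. The first keeps any chosen mean exactly. The second spends the allowance $1-\alpha$ on $\pi^\circ$.

**Theorem 5.** *Fix $n\ge1$ and $\delta\in(0,1)$.*

*(a) Log $n$ rounds with $\pi_x$, where $x\in\mathcal S\cap\operatorname{int}P$, and let $\hat\theta=\frac1n\sum_tr_tu(a_t)$. With probability at least $1-\delta$, simultaneously for all $y\in P$,*
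$$\big|\langle\hat\theta,y-x\rangle-(\bar r(y)-\bar r(x))\big|\le\frac{B\,(1+\sqrt{2\ln(1/\delta)})}{\sqrt n}\,\|y-x\|_{\Sigma_x^{-1}}.$$

*(b) If $\alpha<1$, there is a polynomial-time static scheme in which the action of each round has a safe distribution. With probability at least $1-\delta$, it returns an action $a^\dagger$ with*
$$\max_a\bar r(a)-\bar r(a^\dagger)\le C\sqrt{\frac{d\ln N\,\ln(2/\delta)}{(1-\alpha)n}}.$$

*Proof.* (a) By (1), the summands have mean $\theta$ and $\Sigma_x$-norm at most $B$. Hence $\mathbb E\|\hat\theta-\theta\|_{\Sigma_x}\le B/\sqrt n$. Changing one observation changes this norm by at most $2B/n$. The bounded differences inequality and Cauchy–Schwarz complete the proof.

(b) Let $n'=(1-\alpha)n/2$. If $n'<D+U$, the bound exceeds one for a suitable $C$, and we simply follow $\pi_0$.

Otherwise, the allocation $\lceil n'\pi^\circ(a)\rceil$ uses at most $(1-\alpha)n$ rounds. Place these rounds uniformly at random and follow $\pi_0$ in the others. The action of each round is then a mixture that gives weight at least $\alpha$ to $\pi_0$, so its distribution is safe. Apply Theorem 4 to the exploratory rounds, with both failure probabilities equal to $\delta/2$. Let $a^\dagger$ maximize $\hat r$. Its gap is at most twice the uniform error. ∎

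**Remark 3 (Logging at No Cost).** If $x_0\in\operatorname{int}P$, part (a) applies with $x=x_0$ and $\alpha=1$. The logging policy then has exactly the value of the production policy under every affine reward.

## 6. Application II: Safe Online Learning

### 6.1 Adversarial Rewards

**Setup:** Before round $t$, an adversary who knows the past chooses $\bar r_t\in\Theta$, with slope $\theta_t$. The learner deploys a policy, draws $a_t$ from it, and observes $r_t\in[0,1]$ with mean $\bar r_t(a_t)$. Every deployed policy must be safe. We compare with the best fixed safe policy:
$$\operatorname{Regret}=\max_{y\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big(\bar r_t(y)-\bar r_t(a_t)\big).$$
For $\alpha=0$ we have $\mathcal S=P$, and this is the usual pseudo-regret of combinatorial bandits.

Let $\Lambda(w)=\ln\int_Pe^{\langle w,z\rangle}dz$, and let $R$ be its convex conjugate. Then $-R(x)$ is the entropy of $\mu_x$, and $\nabla R(x)$ is its parameter $w$. The function $R$ tends to infinity at the boundary of $P$ (Bubeck and Eldan 2015).

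**Algorithm SafeRound$(\eta)$.** Set $w_1=0$. In round $t$, perform three steps.

**Step 1. Choose a Safe Mean:** Let $x_t=\arg\max_{x\in\mathcal S}\{\langle w_t,x\rangle-R(x)\}$.

**Step 2. Sample and Round:** Play $a_t\sim\pi_{x_t}$ and observe $r_t$.

**Step 3. Update:** With the weights $u_t$ of Theorem 1, set $\hat\theta_t=(r_t-1)u_t(a_t)$ and $w_{t+1}=w_t+\eta\hat\theta_t$.

**Theorem 6.** *Suppose that $T\ge2$ and that $\mathcal S$ meets $\operatorname{int}P$. SafeRound deploys only safe policies. For $0<\eta\le1/(3B)$,*
$$\operatorname{Regret}\le1+\frac{d\ln T}{\eta}+2\eta B^2\,\mathbb E\sum_{t=1}^T(1-r_t)^2.\tag{2}$$
*In particular, the choice $\eta=B^{-1}\min\{1/3,\sqrt{d\ln T/(2T)}\}$ gives*
$$\operatorname{Regret}\le C\sqrt{dT\ln N\cdot\ln(2d)\ln T}.\tag{3}$$
*If $\alpha<1$, an implementation with running time polynomial in $d$, $T$ and $1/(1-\alpha)$ also satisfies (3) and is safe with probability one.*

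**Remark 4 (Tightness of the Regret Bound).** Maiti et al. (2025) prove a minimax lower bound of $\Omega(\sqrt{dT\log N/\log d})$ for acyclic graphs with at most $d$ edges and $N$ paths. So (3) is optimal in the worst case up to logarithmic factors in $d$ and $T$.

**Remark 5 (Small Losses).** Suppose that the best safe policy $y$ has $\mathbb E\sum_t(1-\bar r_t(y))\le L$ for a known $L$. The expected sum in (2) is then at most $L+\operatorname{Regret}$. Optimizing over $\eta\le1/(4B^2)$ gives regret $O(B\sqrt{dL\ln T}+B^2d\ln T)$.

### 6.2 Proof of Theorem 6

**Safety:** The policy deployed in round $t$ has mean $x_t\in\mathcal S$.

**One Round:** Let $\Phi(w)=\max_{x\in\mathcal S}\{\langle w,x\rangle-R(x)\}$ and $\omega_t=\nabla R(x_t)$. Optimality of $x_t$ means that $\langle w_t-\omega_t,x-x_t\rangle\le0$ for all $x\in\mathcal S$. Hence, for any vector $v$,
$$\Phi(w_t+v)\le\langle w_t-\omega_t,x_t\rangle+\sup_{x\in P}\{\langle\omega_t+v,x\rangle-R(x)\}=\langle w_t-\omega_t,x_t\rangle+\Lambda(\omega_t+v).$$
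Equality holds at $v=0$. Subtracting the two cases gives
$$\Phi(w_t+v)-\Phi(w_t)\le\langle v,x_t\rangle+\ln\mathbb E_{z\sim\mu_{x_t}}e^{\langle v,z-x_t\rangle}.\tag{4}$$

A real log-concave variable $\zeta$ with mean zero and variance one satisfies $\Pr(|\zeta|>q)\le e^{1-q}$ (Lovász and Vempala 2007). Thus $\mathbb E|\zeta|^k\le e\,k!$. For $0\le\lambda\le1/3$,
$$\mathbb Ee^{\lambda\zeta}\le1+\lambda^2/2+e\lambda^3/(1-\lambda)\le1+2\lambda^2.$$
By Theorem 1, $\|\eta\hat\theta_t\|_{\Sigma_{x_t}}\le\eta B(1-r_t)\le1/3$. Linear images of $\mu_{x_t}$ are log-concave, so (4) yields
$$\Phi(w_{t+1})-\Phi(w_t)\le\eta\langle\hat\theta_t,x_t\rangle+2\eta^2B^2(1-r_t)^2.\tag{5}$$

**Summation:** Fix $y\in\mathcal S$ and let $y'=(1-1/T)y+x_1/T\in\mathcal S$. If $z\sim\mu_{x_1}$, then $(1-1/T)y+z/T$ lies in $P$, has mean $y'$, and has entropy $-R(x_1)-d\ln T$. Since $\mu_{y'}$ maximizes entropy, $R(y')\le R(x_1)+d\ln T$.

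Now sum (5) over $t$. Using $\Phi(0)=-R(x_1)$ and $\Phi(w_{T+1})\ge\langle w_{T+1},y'\rangle-R(y')$, we obtain
$$\sum_t\langle\hat\theta_t,y'-x_t\rangle\le\frac{d\ln T}\eta+2\eta B^2\sum_t(1-r_t)^2.$$
By (1), $\hat\theta_t$ has conditional mean $\theta_t$. Replacing $y'$ by $y$ changes the total reward by at most one. Taking expectations proves (2).

If $T\ge4.5\,d\ln T$, the stated $\eta$ makes (2) at most $1+3B\sqrt{dT\ln T}$. Otherwise the trivial bound $T$ is already smaller than this. That proves (3). Appendix B gives the polynomial-time implementation. ∎

### 6.3 Stochastic Rewards with Low Adaptivity

We return to the online setting of Zhu and Kveton (2021). The function $\bar r$ is fixed, $\alpha<1$, and a default action $a_0\in\mathcal A$ has known mean reward $\bar r_0>0$. The deployed policies must satisfy
$$\sum_{s\le t}V(\pi_s)\ge\alpha t\bar r_0\qquad\text{for all }t\le T.\tag{6}$$
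Regret is now measured against the best action, with no restriction on the comparator.

Let $J=\lceil\log_2T\rceil+1$ and $\kappa=C\,d\ln N\ln(4J/\delta)$, with $C$ large. Put $\epsilon_h=2^{1-h}$, $n_h=\lceil\kappa/\epsilon_h^2\rceil$ and $\hat r_1=0$. Phase $h$ has three steps.

**Step 1. Design:** Let $\hat\Delta_h(x)=\max_P\hat r_h-\hat r_h(x)$ and $P_h=\{x\in P:\hat\Delta_h(x)\le\epsilon_h\}$. Run RandFW$(\delta/(2J))$ on the vertices of $P_h$.

**Step 2. Build a Budget:** If $\hat\Delta_h(a_0)<5\epsilon_h$, play $a_0$ for $\lceil6\epsilon_hn_h/((1-\alpha)\bar r_0)\rceil$ rounds.

**Step 3. Explore:** For each vertex $z$, deploy a policy with mean $z$ for $\lceil n_h\pi^\circ(z)\rceil$ rounds. Fit $\hat r_{h+1}$ by least squares, using these means as regressors.

**Theorem 7.** *This algorithm runs in polynomial time and updates its plan from data at most $J$ times. With probability at least $1-\delta$, it satisfies (6) and*
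$$\sum_{t=1}^T\big(\max_a\bar r(a)-V(\pi_t)\big)\le C\left(\sqrt{\kappa T}+\frac{\kappa}{(1-\alpha)\bar r_0}\right).$$

The proof is in Appendix C.

**Remark 6 (Comparison with Earlier Bounds).** For $K$ unrelated actions, $\kappa=\tilde O(K)$, which recovers the tabular rate. For linear rewards, Kazerouni et al. (2017) and Yang et al. (2022) have $d^2$ where we have $d\log N$. They use optimistic algorithms, whose action choice is not a linear optimization.

## 7. Conclusions

With linear rewards, safety constrains only the mean of a logging policy. Rounding a log-concave distribution with that mean onto $N$ actions produces importance weights governed by $\log N$. As a result, a linear optimization oracle suffices for nearly minimax regret under any such safety constraint.

Our guarantees are optimal in the worst case, and we do not claim the best design for each individual instance. The adversarial bound holds in expectation, and a high-probability version at the same rate is not proved here. The running time of SafeRound is a large polynomial, and we have not tested the algorithms numerically.

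## References

Abernethy J, Hazan E, Rakhlin A (2008) Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Bacchiocchi F, Cesari T, Colomboni R (2026) An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.

Bizeul P, Klartag B (2025) Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors. Preprint.

Borell C (1974) Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Bubeck S, Cesa-Bianchi N, Kakade S (2012) Towards minimax policies for online linear optimization with bandit feedback. *COLT*.

Bubeck S, Eldan R (2015) The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

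Cesa-Bianchi N, Lugosi G (2012) Combinatorial bandits. *J. Comput. Syst. Sci.* 78.

Cesari T, Colomboni R (2026) Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

Chewi S (2021) The entropic barrier is $n$-self-concordant. arXiv:2112.10947.

Douglas C, Persson J, Provost F (2026) Logging policy design for off-policy evaluation. arXiv:2605.15108.

Fedorov VV (1972) *Theory of Optimal Experiments*. Academic Press.

Figiel T, Lindenstrauss J, Milman V (1977) The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hazan E, Karnin Z (2016) Volumetric spanners: An efficient exploration basis for learning. *JMLR* 17.

Ito S, Hatano D, Sumita H, Takemura K, Fukunaga T, Kakimura N, Kawarabayashi K (2019) Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*.

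Ito S, Hirahara S, Soma T, Yoshida Y (2020) Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound. *NeurIPS*.

Kazerouni A, Ghavamzadeh M, Abbasi-Yadkori Y, Van Roy B (2017) Conservative contextual linear bandits. *NeurIPS*.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12.

Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Lovász L, Vempala S (2006) Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.

Maiti A, Fan Z, Jamieson K, Ratliff LJ, Farina G (2025) Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.

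Nesterov Y (2004) *Introductory Lectures on Convex Optimization*. Kluwer.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *JMLR* 17.

van der Hoeven D, van Erven T, Kotłowski W (2018) The many faces of exponential weights in online learning. *COLT*.

Wagenmaker A, Katz-Samuels J, Jamieson K (2021) Experimental design for regret minimization in linear bandits. *AISTATS*.

Wan R, Kveton B, Song R (2022) Safe exploration for efficient policy evaluation and comparison. *ICML*.

Wu Y, Shariff R, Lattimore T, Szepesvári C (2016) Conservative bandits. *ICML*.

Yang Y, Wu T, Zhong H, Garcelon E, Pirotta M, Lazaric A, Wang L, Du SS (2022) A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.

Zhu R, Kveton B (2021) Safe data collection for offline and online policy learning. arXiv:2111.04835.

# Supplementary and Proofs

## A. Proof of Theorem 4

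**Number of Updates:** The initial matrix $G_0$ satisfies $\hat a^\top G_0^{-1}\hat a\le4D^2$ for all $a$. Every design therefore has $\operatorname{tr}(G_0^{-1}G)\le4D^2$. By the AM–GM inequality, $\det G\le(4D)^D\det G_0$.

Let $\gamma=1/(2D)$. An update multiplies the determinant by
$$(1-\gamma)^{D-1}\big(1-\gamma+\gamma\,\hat b^\top G^{-1}\hat b\big)\ge2(1-\gamma)^{D-1/2}\ge2e^{-1/2}>1.2.$$
So there are at most $U$ updates.

**The Final Design:** Suppose that a probe would update the current design with probability above $1/4$. The chance of stopping at this design is then at most $\delta/(U+1)$. By a union bound, with probability at least $1-\delta$ the final design has update probability at most $1/4$. Fix such a design.

Write $\tilde a=G^{-1/2}\hat a$ and $F(g)=\max_a|\langle\tilde a,g\rangle|$. Each of the following holds with probability at least $3/4$:

- the maximizer $b$ satisfies $|\tilde b|\le\sqrt{2D}$;
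- $|\langle\tilde a,g\rangle|\le|\tilde a|\sqrt{2\ln(8N)}$ for all $a$, by a union bound.

So the median of $F$ is at most $\ell=2\sqrt{D\ln(8N)}$. The median of $|\langle\tilde a,g\rangle|$ exceeds $2|\tilde a|/3$, which forces $|\tilde a|\le3\ell/2$ for every $a$. Thus $F$ is $(3\ell/2)$-Lipschitz. Gaussian concentration about the median gives
$$\mathbb E\exp\big(F(g)^2/(C\ell^2)\big)\le2.\tag{7}$$

**Least Squares:** The allocation has Gram matrix $W\succeq nG$. The parameter error is $e=W^{-1}\sum_t\hat a_t\zeta_t$, where the $\zeta_t\in[-1,1]$ are independent and centered. The expectation of a convex function of $e$ does not decrease under any of these successive replacements:

1. replace each $\zeta_t$ by a random sign;
2. replace each sign by $\sqrt{\pi/2}$ times a standard normal variable, which makes $e$ Gaussian with covariance $(\pi/2)W^{-1}$;
3. enlarge this covariance to $(\pi/2)(nG)^{-1}$.

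The first replacement is valid by convexity, and the other two by Jensen's inequality. With (7), they give
$$\mathbb E\exp\big(n\max_a\langle\hat a,e\rangle^2/(C\ell^2)\big)\le2.$$
Markov's inequality bounds the error on $\mathcal A$. Since the error is affine, the bound extends to $P$. ∎

## B. Polynomial-Time Implementation of SafeRound

We use two standard tools.

- A linear optimization oracle for $P$ yields, in polynomial time, a separation oracle and decompositions of points into actions. It also yields coordinates in which $P$ contains the unit ball and lies in the ball of radius $\rho=(d+1)\sqrt d$ (Grötschel et al. 1988). We work in these coordinates.
- A density proportional to $e^{\langle w,z\rangle}$ on $P$ can be sampled within total variation $\gamma$ in time polynomial in $d$, $|w|$ and $1/\gamma$ (Lovász and Vempala 2006).

**Keeping a Margin:** Let $\varepsilon=(1-\alpha)/T$, and run the algorithm on
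$$\mathcal S'=(1-1/T)\mathcal S+\alpha x_0/T.$$
This adds at most one to the regret. Since $\mathcal S$ contains the ball of radius $1-\alpha$ about $\alpha x_0$, it contains the ball of radius $\varepsilon$ about every point of $\mathcal S'$.

The function $R$ is a $d$-self-concordant barrier (Chewi 2021), with Hessian $\Sigma_x^{-1}$. For such a barrier, every $y\in P$ satisfies $\langle\nabla R(x),y-x\rangle\le d$. If this inner product is nonnegative, then also $\|y-x\|_{\Sigma_x^{-1}}\le3d$ (Nesterov 2004, Section 4.2). Applying both facts to $y=x\pm h$ with $|h|=\varepsilon$ gives, for all $x\in\mathcal S'$,
$$|\nabla R(x)|\le d/\varepsilon,\qquad \Sigma_x\succeq\big(\varepsilon/(3d)\big)^2I.\tag{8}$$

**Sampling:** Consider the convex function
$$\Psi(w)=\Lambda(w)+\max_{x\in\mathcal S'}\langle w_t-w,x\rangle.$$
At $w=\omega_t$, the maximum is attained by $x_t$. Hence
$$\Psi(w)-\Psi(\omega_t)\ge\Lambda(w)-\Lambda(\omega_t)-\langle w-\omega_t,x_t\rangle.$$
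The right side is the Kullback–Leibler divergence from $\mu_{x_t}$ to the density with parameter $w$.

The function $\Psi$ is $2\rho$-Lipschitz, and by (8) its minimizer $\omega_t$ has norm at most $d/\varepsilon$. A stochastic subgradient requires one sample from the density with parameter $w$ and one linear optimization over $\mathcal S'$. Both are available to any inverse-polynomial accuracy. Projected stochastic subgradient descent therefore reaches any inverse-polynomial expected suboptimality in polynomial time.

By Pinsker's inequality, for any polynomial $M$ we can thus draw $z_1,\dots,z_M$ whose joint law is within total variation $T^{-2}$ of $\mu_{x_t}^{\otimes M}$. Round them independently to actions $b_1,\dots,b_M$.

**Weights:** Let $\hat x$ be the average of the $b_i$, and let $\hat\Sigma$ be the empirical covariance of the $z_i$. Put $\Sigma=\Sigma_{x_t}$. Let $u$ be the weights of Theorem 1, and let $\bar u$ be the average of the $u(b_i)$. The algorithm does not need to know $u$.

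By (8), every vector $\Sigma^{-1/2}(z-x_t)$ with $z\in P$ has norm at most $6d\rho/\varepsilon$. Chebyshev's inequality then gives a polynomial $M$ for which the following hold with probability $1-O(T^{-2})$:
$$|\hat x-x_t|\le\varepsilon,\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad \|\Sigma^{1/2}\hat H\Sigma^{-1/2}-I\|_{\rm op}\le\tfrac12.\tag{9}$$
Here $\hat H=\frac1M\sum_i(u(b_i)-\bar u)(b_i-\hat x)^\top$.

Under (9), the vectors $v_i=\hat H^{-1}(u(b_i)-\bar u)$ have $\Sigma$-norm at most $4B$ and satisfy
$$\sum_iv_i=0,\qquad \frac1M\sum_iv_i(b_i-\hat x)^\top=I.\tag{10}$$
The algorithm minimizes $\max_i\|v_i\|_{\hat\Sigma}$ subject to (10), to within a factor of two. This is a convex program of polynomial size. Under (9), its solution has $\|v_i\|_\Sigma\le16B$ for all $i$.

The algorithm then plays $b_i$ for a uniform index $i$ and sets $\hat\theta_t=(r_t-1)v_i$. If $\hat x\notin\mathcal S$ or (10) is infeasible, it deploys $\pi_0$ and sets $\hat\theta_t=0$. Every deployed policy is therefore safe.

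**Regret:** Couple this process with an ideal one that draws exact samples and uses the exact pair $(\pi_{x_t},u)$ whenever (9) fails. The two processes agree throughout with probability $1-O(1/T)$, so their regrets differ by $O(1)$.

In the ideal process, $\hat\theta_t$ is conditionally unbiased and has $\Sigma_{x_t}$-norm at most $16B$. The deployed mean is within $\varepsilon$ of $x_t$. Since $P$ contains the unit ball, $|\theta_t|\le1$, so these deviations cost at most $\varepsilon T\le1$ in total. The proof in Section 6.2, with $16B$ in place of $B$, gives (3). ∎

## C. Proof of Theorem 7

**Estimation:** The polytope $P_h$ has nonempty interior. Its vertices are vertices of $P$ or lie on edges of $P$, with at most one new vertex per edge. So it has at most $N^2$ vertices. A maximizing vertex of $P_h$ can be found in polynomial time from the oracle for $P$ (Grötschel et al. 1988).

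Deploying a policy with mean $z$ gives a reward in $[0,1]$ with mean $\bar r(z)$, so Theorem 4 applies to the vertices of $P_h$. For a large constant in $\kappa$, Step 3 takes between $n_h$ and $2n_h$ rounds, and there are at most $J$ phases. With probability at least $1-\delta$, every completed phase satisfies
$$|\hat r_{h+1}-\bar r|\le\epsilon_h/16\quad\text{on }P_h.\tag{11}$$
We work on this event.

**Gaps:** Let $a^*$ be an optimal action and $\Delta(x)=\bar r(a^*)-\bar r(x)$. We prove by induction that
$$|\hat\Delta_h(x)-\Delta(x)|\le(\Delta(x)+\epsilon_h)/2\qquad\text{for all }x\in P.\tag{12}$$
This holds for $h=1$ because $\Delta\le1$. If it holds for $h$, then
$$\{x\in P:\Delta(x)\le\epsilon_h/3\}\subseteq P_h\subseteq\{x\in P:\Delta(x)\le3\epsilon_h\}.$$

For $x\in P$, put $\lambda=\epsilon_h/(\epsilon_h+3\Delta(x))$. Both $a^*$ and $a^*+\lambda(x-a^*)$ lie in $P_h$. The error $e=\hat r_{h+1}-\bar r$ is affine, so (11) gives
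$$|e(x)-e(a^*)|\le(\epsilon_h+3\Delta(x))/8.$$
It follows that
$$\hat\Delta_{h+1}(a^*)=\max_x\{e(x)-e(a^*)-\Delta(x)\}\in[0,\epsilon_h/8].$$
Finally, $\hat\Delta_{h+1}(x)-\Delta(x)=\hat\Delta_{h+1}(a^*)-(e(x)-e(a^*))$. Its absolute value is at most $\epsilon_h/4+3\Delta(x)/8$, which proves (12) for $h+1$.

**Safety:** If Step 2 is skipped, (12) gives $\Delta(a_0)\ge3\epsilon_h$. Every point of $P_h$ is then at least as good as $a_0$.

Otherwise, Step 2 earns a surplus of at least $6\epsilon_hn_h$ in (6). Each of the at most $2n_h$ rounds of Step 3 has value at least $\bar r_0-3\epsilon_h$, so this surplus covers them. Hence (6) holds at all times.

**Regret:** Step 3 contributes at most
$$\sum_h3\epsilon_h\min\{2n_h,T\}\le3\sum_h\min\{4\kappa/\epsilon_h,\,T\epsilon_h\}\le C\sqrt{\kappa T}.$$
By (12), Step 2 runs only when $\Delta(a_0)<11\epsilon_h$. It then lasts at most $13\kappa/(\epsilon_h(1-\alpha)\bar r_0)$ rounds, each with regret $\Delta(a_0)$. Over these phases, $\sum_h\Delta(a_0)/\epsilon_h\le22$. So Step 2 contributes at most $C\kappa/((1-\alpha)\bar r_0)$. ∎
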